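# Feasible Learning in the Limit: Mind Changes up to $\omega^2$ and Fractional Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in the limit may withdraw its conjectures. The learners that Case, Kötzing and Paddock obtained by feasibly counting down trials never need to, and their hierarchies cost exponential time. These authors asked for a feasible criterion under which the earlier conjectures cannot be suppressed. We let a basic feasible functional carry out each trial, and we require convergence by a deadline that is a second-order polynomial in the length of the target. The total learning time is then second-order polynomial. We show that the resulting ordinal mind change hierarchy is strict up to $\omega^2$ and collapses there.

Our main theorem gives the exact price of suppressing conjectures. Let deadlines have depth $d$, and relax them by a monotone time-constructible function that, up to polynomials, needs $\kappa+1$ iterations to reach $2^n$ (with $\kappa=\omega$ if no number suffices). Then a mind change bound $\alpha$ can always be replaced by $\beta$ if and only if $\beta\ge\min(\alpha,\kappa\cdot d)$. Classes of integer polynomials attain the bound $\kappa\cdot d$. For one of them, deterministic learning with one mind change takes exactly half-exponential time, up to polynomials. We also find the best success ratio of probabilistic and team simulations with a finite mind change bound, and we locate each depth in the hierarchy of Case, Kötzing and Paddock.

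## 1 Introduction and Motivation

A learner *in the limit* conducts a succession of trials on a function $f$ and must eventually settle on a correct program for $f$ [Gol67]. Making each trial feasible is no real restriction, since hard work can be put off to later trials [Pit89, CK09]. The number of trials has to be limited as well.

Case, Kötzing and Paddock [CKP07] let a basic feasible functional conduct the trials, and they counted the trials down from a feasible ordinal notation. They pointed out two drawbacks. First, their hierarchies require stacks of exponentials in total time. Second, their learners know which trial is the last, so they can keep silent until then. They asked for definitions and results in which such suppression is impossible, and they expected that this might be hard for deterministic learners. They also asked about probabilistic learners and teams.

Our starting point is that a feasible bound need not be feasibly computable. The runtime of a basic feasible functional is bounded by a second-order polynomial in the length function $|f|$. But $|f|(n)$ is a maximum over exponentially many arguments, and it is not itself feasible [KC96]. A learner that must converge by trial $\mathbf q(|f|)$ is therefore feasible in total, although it may not know that its deadline has passed. It can find out by an exponential search. Until that search is over, it must keep a sufficiently recent conjecture on display. We determine exactly how many conjectures this takes.

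In Section 3 we attach to each monotone time-constructible *slowdown* $g$ a number $\kappa(g)\le\omega$. It is the least $k$ such that $k+1$ iterations of $g$, interleaved with polynomials, reach $2^n$. It equals $0$ for the exponential, $1$ for a half-exponential (a function whose second iterate is $2^n$), and $\omega$ for the identity.

In Section 4 we define the criteria $\mathrm{BffEx}^d_\alpha[g]$. Here $d$ measures the nesting of $|f|$ in the deadline, $\alpha$ is an ordinal bound on mind changes, and $g$ relaxes the deadline. We omit $g$ when it is the identity, and $d$ when it is arbitrary. Our main result, Theorem 9, is that
$$\mathrm{BffEx}^d_\alpha\subseteq \mathrm{BffEx}_\beta[g]\quad\Longleftrightarrow\quad \beta\ge\min(\alpha,\ \kappa(g)\cdot d).$$
So deterministic learners with feasible total time have a strict transfinite hierarchy of mind changes. Its length is exactly $\omega^2$ (Corollary 10). The collapse at $\omega^2$ applies to every deterministic scheme that prints its last program in second-order polynomial time (Proposition 5).

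In Section 5 we read the main result as a runtime bound. At depth $d\ge1$, a restriction to $k$ mind changes costs, in the worst case, a stack of exponentials of *fractional* height $1/(\lfloor k/d\rfloor+1)$. By Theorem 13, polynomial interpolation is already a worst case. For example, consider deterministic learning of the integer polynomials $f:\mathbb N\to\mathbb N$ of degree at most $f(0)$. In terms of the bit size of $f$, and up to polynomials, this takes exponential time with no mind change, half-exponential time with one, and polynomial time with $\omega$.

In Section 6, Theorem 16 gives the exact success ratio with which probabilistic learners and teams with $k$ mind changes can simulate $\mathrm{BffEx}^d_\alpha$. In Section 7, Theorem 17 shows that the least level of the hierarchy of [CKP07] containing $\mathrm{BffEx}^d_\alpha$ is $\omega\cdot d$.

Ordinal mind change bounds are due to Freivalds and Smith [FS93]; see also [AJS99]. Without time bounds, their hierarchy does not collapse at any constructive ordinal. Daley and Smith [DS86] studied the total work done before convergence. Beros and de la Higuera [BH15] studied runtime and mind changes bounded polynomially in a least index, and Jain and Kinber [JK12] showed how far mind changes can be reduced when time is free. The closest work on type-2 complexity is by Kawamura and Steinberg [KS17]. They showed that a functional can run in second-order polynomial time on its domain and still have no feasible total extension. We use their majorants in Lemma 6. Our checkpoints resemble the doubling strategies for online problems [CKM06]. Half-exponential bounds are known from circuit complexity [MVW99], but we know of no earlier learning problem whose runtime was shown to be exactly of this order.

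## 2 Mathematical Preliminaries

We follow the notation of [CKP07]. Natural numbers are identified with their dyadic strings, so $0$ is the empty string $\varepsilon$ and $\mathrm{len}(x)=\lfloor\log(x+1)\rfloor$. Logarithms are to base 2. We put $|x|=\max(1,\mathrm{len}(x))$, so that $x<2^{|x|+1}$. The string of $t$ zeros is $0^t$, and the $i$-th iterate of a function $h$ is $h^{(i)}$. The symbol $\subset$ denotes proper inclusion. Programs belong to the system of [RC94], which has a linear time s-m-n function.

The *length* of $f:\mathbb N\to\mathbb N$ is given by $|f|(n)=\max\{|f(x)| : |x|\le n\}$, with $|f|(0)=0$. *Second-order polynomials* are built from constants and numerical variables by addition, multiplication and application of $|f|$. A *deadline* is a second-order polynomial $\mathbf q(|f|)$ without numerical variables. It has *depth at most $d$* if applications of $|f|$ are nested at most $d+1$ deep. The innermost applications are not counted, because a fixed number of queries evaluates them. For example, $|f|(|f|(1))$ has depth 1.

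A *basic feasible functional* (BFF) is a total functional computed by an oracle Turing machine in time second-order polynomial in the lengths of its arguments [Meh76, KC96]. Each query must be written out, and its answer is charged by length. Hence, if $Q$ is the set of arguments queried within $T$ steps, then
$$\sum_{x\in Q}|x|\le T. \tag{1}$$
BFFs are closed under composition. A BFF given $0^t$ can evaluate another BFF at all of $0^0,\dots,0^t$.

We fix a system of ordinal notations with the following properties. It has unique notations for an initial segment of the ordinals that contains $\omega$. Recognition, comparison, sum and product of notations are computable in polynomial time, as is the notation for a given natural number. By [CKP07, Corollary 9], every constructive ordinal has a notation in such a system. All ordinals below belong to the fixed system, and we identify them with their notations. If $\mu=\lambda+b$, where $\lambda$ is zero or a limit and $b\in\mathbb N$, then $\lambda$ is the *limit part* and $b$ the *finite part* of $\mu$. The symbol $*$ is regarded as larger than every ordinal.

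## 3 Slowdowns and Fractional Exponentials

For $c\ge1$ let $\pi_c(n)=(n+2)^c$. Every polynomial is majorized by some $\pi_c$.

**Definition 1.** A *slowdown* is a nondecreasing function $g:\mathbb N\to\mathbb N$ such that $g(n)\ge n$ and $g(n)$ is computable from $0^n$ in time polynomial in $g(n)$. Put $g_c=\pi_c\circ g\circ\pi_c$. Let $\kappa(g)$ be the least $k\in\mathbb N$ such that
$$\exists c\ \forall n:\ g_c^{(k+1)}(n)\ge 2^n,$$
and let $\kappa(g)=\omega$ if there is no such $k$.

Note that $g_c(n)>n$, and that $g_c(n)$ is nondecreasing in both $n$ and $c$.

**Lemma 2.** Suppose $g$ is a slowdown, $c\ge1$ and $k\in\mathbb N$.

(a) From $0^m$ and $0^t$ one can decide in polynomial time whether $g_c^{(k)}(m)\le t$, and compute the value if so.

(b) If $k\le\kappa(g)$, then $g_c^{(k)}(n)<2^n$ for infinitely many $n$.

*Proof.* For (a), run the computation with a clock polynomial in $m+t$. Part (b) is clear for $k=0$. Suppose $k\ge1$ and there are only finitely many such $n$. Since $g_c^{(k)}(n)\ge2^c$, enlarging $c$ removes them all. Then $\kappa(g)\le k-1$. □

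Fractional iterates of the exponential are obtained from an Abel function; see [Sze62]. Let $A(x)=x$ for $0\le x\le1$, and $A(x)=1+A(\log x)$ for $x>1$. This is an increasing bijection of $[0,\infty)$ with $A(2^x)=A(x)+1$. Put
$$\exp_\theta(x)=A^{-1}(A(x)+\theta).$$
Then $\exp_\theta\circ\exp_\eta=\exp_{\theta+\eta}$ and $\exp_1(x)=2^x$.

**Proposition 3.** Suppose $\theta\in(0,1]$ is rational. There is a slowdown within an additive constant of $\exp_\theta$, and every such slowdown $g$ has $\kappa(g)=\lceil1/\theta\rceil-1$.

*Proof.* For $x>1$, outside a discrete set, $A'(x)=A'(\log x)/(x\ln2)$. By induction on the number of logarithms, there is an $a>0$ with $a/x^2\le A'(x)\le3/x$ for these $x$.

Given $n$, compare $A(z)$ with $A(n)+\theta$ for $z=n,n+1,\dots$, each time to within $a/(z+2)^2$. Each comparison takes time polynomial in $z$. By the lower bound on $A'$, this locates $\exp_\theta(n)$ up to a constant. Taking running maxima gives a slowdown.

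Now let $g$ be any such slowdown. For large $c$ we have $g_c\ge\exp_\theta$. So $\kappa(g)\le k$ whenever $(k+1)\theta\ge1$.

Conversely, fix $c$. For large $x$ we have $\pi_c(x)\le x^{2c}$. With $y=\log\log x$,
$$A(x^{2c})-A(x)=A(y+\log 2c)-A(y)\longrightarrow0 .$$
Hence $A(g_c^{(k+1)}(n))-A(n)\to(k+1)\theta$. If $(k+1)\theta<1$, then $g_c^{(k+1)}(n)<2^n$ for all large $n$. □

From now on, $\exp_\theta$ denotes a fixed slowdown of this kind.

## 4 Hierarchies of Feasible Mind Changes

A *learner* is a BFF $H$ with values in $\mathbb N\cup\{?\}$. Its output at trial $t$ is $H(f,0^t)$. It *changes its mind* after trial $t$ if $?\ne H(f,0^t)\ne H(f,0^{t+1})$.

**Definition 4.** Suppose $d\in\mathbb N$, $g$ is a slowdown, and $\mathcal S$ is a set of computable functions. We write $\mathcal S\in\mathrm{BffEx}^d_*[g]$ iff there are a learner $H$ and a deadline $\mathbf q$ of depth at most $d$ such that, for each $f\in\mathcal S$,

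(a) $H(f,0^t)$ is one fixed program for $f$ for all $t\ge g(\mathbf q(|f|))$.

For an ordinal $\alpha$, we write $\mathcal S\in\mathrm{BffEx}^d_\alpha[g]$ iff there is, in addition, a BFF $F$ (the *counter*) such that, for each $f\in\mathcal S$,

(b) $\alpha\ge F(f,0^0)\ge F(f,0^1)\ge\cdots$ as ordinals, and

(c) $F(f,0^{t+1})<F(f,0^t)$ whenever $H$ changes its mind after trial $t$.

We omit $[g]$ when $g$ is the identity. Omitting $d$ means taking the union over all $d$.

The next proposition shows that the division into trials loses nothing.

**Proposition 5.** $\mathcal S\in\mathrm{BffEx}_*$ iff there are an oracle machine $\mathbf M$ and a deadline $\mathbf q$ such that, on each $f\in\mathcal S$, $\mathbf M$ prints finitely many programs, and the last of them computes $f$ and is printed within $\mathbf q(|f|)$ steps. The machine need not halt.

*Proof.* Given $\mathbf M$, let $H(f,0^t)$ simulate $t$ moves of $\mathbf M$ and return the last program printed, or ? if there is none. All queries have length at most $t$, so $H$ is a BFF.

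Given $H$, run its trials in order and print each output program that differs from the preceding output. If $\mathbf p$ bounds the runtime of $H$, the time spent through the deadline is polynomial in $\mathbf q(|f|)$ and $\mathbf p(|f|,\mathbf q(|f|)+1)$. □

We need one lemma for upper bounds and one for lower bounds. Part (a) of the first is a form of [KS17, Lemma 2.12].

**Lemma 6 (Phases).** Suppose $\mathbf q$ is a deadline of depth at most $d$.

(a) There are a constant $a$ and a polynomial $P$ over $\mathbb N$, with $P(x)>x$, such that the deadlines
$$m_0=P(|f|(a)),\qquad m_{j+1}=P\bigl(m_j+|f|(m_j)\bigr)$$
satisfy $m_0<\dots<m_d$ and $\mathbf q(|f|)\le m_d$ for all $f$. The depth of $m_j$ is at most $j$.

(b) Put $e_{-1}=0$ and $e_j=2^{m_j}$. Say that $t$ is in *phase* $j<d$ if $e_{j-1}\le t<e_j$, and in phase $d$ if $t\ge e_{d-1}$. From $(f,0^t)$, a BFF can compute the phase $j$ of $t$ and the strings $0^{m_0},\dots,0^{m_j}$.

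*Proof.* (a) Let $a$ bound all subexpressions of $\mathbf q$ that do not contain $|f|$. Each subexpression is an ordinary polynomial in its outermost applications of $|f|$. Choose $P(x)>x$ so that it majorizes each of these polynomials when all variables are set to $x$. By induction on $j$, every subexpression of depth at most $j$ has value at most $m_j$.

(b) Compute $m_0$ with a fixed number of queries. While $i<d$ and $2^{m_i}\le t$, compute $m_{i+1}$ by querying all strings of length at most $m_i$. There are fewer than $2t$ of them. □

Call $f$ *$s$-bounded* if $|f|(y)\le2sy$ for all $y$. For $s\ge 1$, this holds in particular if all values of $f$ have length at most $s$.

**Lemma 7 (Budgets).** Suppose $H$ and $F$ are BFFs, $\mathbf q$ is a deadline, $g$ is a slowdown, and $K\ge1$. There are nondecreasing functions $D,T$ and a constant $c$ such that, for all $s\ge1$ and all $s$-bounded $f$,

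(a) $g(\mathbf q(|f|))\le D(s)$,

(b) computing and writing out $H(f,0^t)$ and $F(f,0^t)$ for all $t\le D(s)$ takes at most $T(s)$ steps in total, and

(c) $K\cdot(T(s)+s)<g_c(s)$.

The same holds if $H$ has a second oracle with values in a fixed finite set.

*Proof.* Substituting $\lambda y.2sy$ for $|f|$ turns any second-order polynomial into an ordinary one. Let $B(s)$ be obtained in this way from $\mathbf q$, and put $D(s)=g(B(s))$. Then (b) holds for some $T(s)$ that is a polynomial in $s$ and $D(s)$. For large $c$, both $s$ and $D(s)$ are at most $g(\pi_c(s))$. So $K\cdot(T(s)+s)$ is bounded by a fixed polynomial in $g(\pi_c(s))$. Enlarging $c$ gives (c). □

The separating classes consist of functions with finite support. A long value at a hard-to-find argument extends the deadline, and a pointer placed before the new deadline reveals that argument.

**Definition 8.** A *mark* is a triple $(t,x,w)$, where $t\ge1$, $x$ is a string beginning with 1, and $w=1^m0u$ for some $m\ge0$ and some string $u$. We call $u$ the *label* of the mark.

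A *marked function* $f$ is given by a number $n\ge1$ and marks $(t_i,x_i,w_i)$ for $1\le i\le r$, where $r\ge0$, $t_1<\dots<t_r$, and the $x_i$ are distinct. Its values are
$$f(\varepsilon)=1^n,\qquad f(0^{t_i})=x_i,\qquad f(x_i)=w_i,$$
and $\varepsilon$ elsewhere. Put $t_0=0$.

Let $\mathcal W^d_*$ be the set of marked functions with $t_r\le|f|^{(d+1)}(1)$. For an ordinal $\alpha$, let $\mathcal W^d_\alpha$ consist of those members of $\mathcal W^d_*$ whose labels form a strictly decreasing sequence of ordinals below $\alpha$.

We have $\mathcal W^d_\alpha\in\mathrm{BffEx}^d_\alpha$, by the following *table learner*. At trial $t$ it queries $\varepsilon,0^1,\dots,0^t$. It also queries each nonempty answer received at $0^1,\dots,0^t$. It applies s-m-n to the table of nonempty values found, and outputs the resulting program. It changes its mind only on finding a new mark, and it is correct from trial $t_r$ on. Its counter is the last label found, or $\alpha$ if there is none.

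We can now prove the main theorem.

**Theorem 9 (Time versus Mind Changes).** Suppose $d\in\mathbb N$, $g$ is a slowdown, $\alpha$ is an ordinal or $*$, and $\beta$ is an ordinal. The following are equivalent.

(a) $\mathrm{BffEx}^d_\alpha\subseteq\mathrm{BffEx}^d_\beta[g]$.

(b) $\mathrm{BffEx}^d_\alpha\subseteq\mathrm{BffEx}_\beta[g]$.

(c) $\beta\ge\min(\alpha,\kappa(g)\cdot d)$.

*Proof.* Write $\kappa=\kappa(g)$. Clearly (a) implies (b), and (a) holds when $\beta\ge\alpha$. The first two claims below therefore show that (c) implies (a). The third shows that (b) implies (c).

For the first two claims, let $H$ and $\mathbf q$ witness $\mathcal S\in\mathrm{BffEx}^d_*$, and take $m_j,e_j$ from Lemma 6. For $f\in\mathcal S$, the output of $H$ is final from trial $m_d$ on.

*Claim 1:* $\mathcal S\in\mathrm{BffEx}^d_{\omega\cdot d}$.

*Proof (of claim).* For $t$ in phase $j<d$, put
$$H'(f,0^t)=H(f,0^t),\qquad F'(f,0^t)=\omega\cdot(d-1-j)+(e_j-t).$$
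For $t$ in phase $d$, put $H'(f,0^t)=H(f,0^{m_d})$ and $F'(f,0^t)=0$. These are BFFs by Lemma 6(b).

The counter starts at or below $\omega\cdot d$ and decreases at every trial until phase $d$ begins. From then on, $H'$ is constant. On $\mathcal S$, the output of $H'$ is final and correct from trial $m_d$ on. □ (of claim)

*Claim 2:* If $\kappa$ is finite, then $\mathcal S\in\mathrm{BffEx}^d_{\kappa\cdot d}[g]$.

*Proof (of claim).* Choose $G=g_c$ with $G^{(\kappa+1)}(n)\ge2^n$ for all $n$. Define $\kappa d+1$ *checkpoints*, counted with multiplicity:
$$\tau_{j,i}=\max\bigl(e_{j-1},G^{(i)}(m_j)\bigr)\quad(0\le j<d,\ 1\le i\le\kappa),\qquad \tau_*=\max(e_{d-1},m_d).$$

We first show that some checkpoint lies in $[m_d,G(m_d)]$. If $e_{d-1}\le G(m_d)$, then $\tau_*$ does. Otherwise, let $j<d$ be least with $e_j>G(m_d)$, so that $e_{j-1}\le G(m_d)$. Let $i\ge1$ be least with $G^{(i)}(m_j)\ge m_d$. Then $G^{(i-1)}(m_j)\le m_d$, so
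$$G^{(i)}(m_j)\le G(m_d)<2^{m_j}\le G^{(\kappa+1)}(m_j).$$
Hence $i\le\kappa$, and $\tau_{j,i}$ lies in the interval.

Let $H'(f,0^t)=H(f,0^\tau)$, where $\tau$ is the largest checkpoint not exceeding $\pi_c(t)$. Output ? if there is none. Let $F'(f,0^t)$ be the minimum of $\kappa d$ and the number of checkpoints exceeding $\pi_c(t)$.

These are BFFs. Indeed, if $\pi_c(t)$ is in phase $j$, then the checkpoints defined from $m_{j+1},\dots,m_d$ exceed $\pi_c(t)$. The others can be compared with $\pi_c(t)$, and computed if they do not exceed it, by Lemmas 6(b) and 2(a).

At a mind change, some checkpoint has already been passed and a further one is being passed. So the counter decreases. Finally, if $t\ge g(\pi_c(m_d))$, then $\pi_c(t)\ge G(m_d)$, and hence $\tau\ge m_d$. Thus $H'$ meets the deadline $\pi_c(m_d)$, which has depth at most $d$. □ (of claim)

*Claim 3:* If $\beta<\alpha$ and $\beta<\kappa\cdot d$, then $\mathcal W^d_\alpha\notin\mathrm{BffEx}_\beta[g]$.

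*Proof (of claim).* The hypothesis gives $d\ge1$ and $\kappa\ge1$. Suppose $H,F,\mathbf q$ witness the contrary. Apply Lemma 7 with $K=4$, and put $G=g_c$.

We construct functions $f_0,f_1,\ldots\in\mathcal W^d_\alpha$ and sizes $s_0<s_1<\cdots$ such that all values of $f_i$ have length at most $s_i$. Write
$$\beta_i=F(f_i,0^{D(s_i)}),$$
and let $Q_i$ be the set of arguments queried by $H$ or $F$ on $f_i$ in trials $0,\dots,D(s_i)$. Step $i$ passes from $f_i$ to $f_{i+1}$ and ensures $\beta_{i+1}<\beta_i$.

*The schedule.* The steps are grouped into rounds $1,\dots,d$. Round $j$ is *opened* with an ordinal $\mu_j$ and consists of $L_j$ steps, where
$$L_j=\begin{cases}\kappa,&\text{if }\kappa<\omega;\\ 2+(\text{finite part of }\mu_j),&\text{if }\kappa=\omega.\end{cases}$$
On opening it we choose $n_j\ge1$ with $G^{(L_j)}(n_j)<2^{n_j}$. By Lemma 2(b), $n_j$ can be taken as large as we wish.

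Open round 1 with $\mu_1=\beta$, and put $s_0=n_1$. If step $i$ is the last step of a round $j<d$, then open round $j+1$ with $\mu_{j+1}=\beta_i$ and $n_{j+1}\ge G(s_i)$, and put $s_{i+1}=n_{j+1}$. At every other step, put $s_{i+1}=G(s_i)$. For each step $i$ of round $j$ we then have
$$n_j\le s_i,\qquad 4\,(T(s_i)+s_i)<G(s_i)<2^{n_j},\qquad G(s_i)\le s_{i+1}. \tag{2}$$

*The functions.* Let $f_0(\varepsilon)=1^{n_1}$, with no marks. Consider step $i$ of round $j$. There are $2^{n_j-1}$ strings of length $n_j$ beginning with 1. At most $T(s_i)$ of them lie in $Q_i$, and at most $i\le s_i$ have been used by earlier marks. By (2), some such string $x$ remains.

The notation $\beta_i$ has length at most $T(s_i)<s_{i+1}$. So there is a string $w=1^m0\beta_i$ of length exactly $s_{i+1}$. Obtain $f_{i+1}$ from $f_i$ by adding the mark $(G(s_i),x,w)$.

We check that $f=f_{i+1}$ belongs to $\mathcal W^d_\alpha$. Its labels are $\beta_0,\dots,\beta_i$. They strictly decrease by induction, and $\beta_0\le\beta<\alpha$. Further,
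$$|f|(1)\ge n_1,\qquad |f|(n_h)\ge n_{h+1}\ \ (h<j),\qquad |f|(n_j)\ge s_{i+1}\ge G(s_i).$$
The iterates of $|f|$ at 1 are nondecreasing, and $j\le d$. Hence $|f|^{(d+1)}(1)\ge G(s_i)$, as required.

*Each step costs a mind change.* The functions $f_i$ and $f_{i+1}$ differ only at $x$ and at $0^{G(s_i)}$. Neither lies in $Q_i$; for the second this follows from (1) and (2). So trials $0,\dots,D(s_i)$ run identically on the two functions.

Thus, on $f_{i+1}$, trial $D(s_i)$ yields a program for $f_i$ and the counter value $\beta_i$. Trial $D(s_{i+1})$ yields a program for $f_{i+1}\ne f_i$. There is a mind change in between, so $\beta_{i+1}<\beta_i$.

*The contradiction.* If $\kappa$ is finite, there are $\kappa d$ steps. Then $\beta\ge\beta_0>\dots>\beta_{\kappa d}$, contrary to $\beta<\kappa d$.

Let $\kappa=\omega$, and put $\mu_{d+1}=\beta_i$ for the last step $i$ of round $d$. Write $\mu_j=\lambda+b$, with limit part $\lambda$. At the first step $i$ of round $j$ we have $\beta_i\le\mu_j$. The last step of that round is $i+b+1$, so $\mu_{j+1}=\beta_{i+b+1}<\lambda$. Since $\mu_1<\omega\cdot d$, induction gives $\mu_j<\omega\cdot(d+1-j)$. For $j=d+1$ this is impossible. □ (of claim) □ (of theorem)

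Taking $g$ to be the identity gives the following.

**Corollary 10.** If $\beta<\alpha\le\omega\cdot d$, then $\mathrm{BffEx}^d_\beta\subset\mathrm{BffEx}^d_\alpha$, while $\mathrm{BffEx}^d_{\omega\cdot d}=\mathrm{BffEx}^d_*$. If $\beta<\alpha\le\omega^2$, then $\mathrm{BffEx}_\beta\subset\mathrm{BffEx}_\alpha$, while
$$\mathrm{BffEx}_*=\mathrm{BffEx}_{\omega^2}=\bigcup_{\beta<\omega^2}\mathrm{BffEx}_\beta .$$

## 5 Upper and Lower Bounds on Runtime

Theorem 9 and Proposition 3 give matching runtime bounds for every finite number of mind changes.

**Corollary 11.** Suppose $d\ge1$, $k\in\mathbb N$, and $\theta\in(0,1]$ is rational. Then
$$\mathrm{BffEx}^d_*\subseteq\mathrm{BffEx}_k[\exp_\theta]\quad\Longleftrightarrow\quad\theta\ge\frac1{\lfloor k/d\rfloor+1}.$$

*Proof.* The inequality $k\ge(\lceil1/\theta\rceil-1)d$ is equivalent to $1/\theta\le\lfloor k/d\rfloor+1$. □

Marked functions were designed to be hard. We now show that the bound $\kappa(g)\cdot d$ is also attained by polynomial interpolation.

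**Definition 12.** Let $M_f(y)=\max\{f(0),\dots,f(y)\}$. Let $\mathcal P_d$ be the set of functions $f:\mathbb N\to\mathbb N$ given by a polynomial with integer coefficients and degree at most $M_f^{(d)}(0)$.

Thus $\mathcal P_1$ is defined by $\deg f\le f(0)$, and $\mathcal P_2$ by $\deg f\le\max_{x\le f(0)}f(x)$.

**Theorem 13 (Interpolation).** For every $d\in\mathbb N$, slowdown $g$ and ordinal $\beta$,
$$\mathcal P_d\in\mathrm{BffEx}_\beta[g]\quad\Longleftrightarrow\quad\beta\ge\kappa(g)\cdot d.$$

*Proof.* By Theorem 9, the first claim below gives the implication from right to left.

*Claim 1:* $\mathcal P_d\in\mathrm{BffEx}^d_*$.

*Proof (of claim).* At trial $t$, compute the finite differences $\Delta^0f(0),\dots,\Delta^tf(0)$ and delete trailing zeros. Use s-m-n on this list to output a program for $\sum_i\Delta^if(0)\binom Xi$. This is a BFF, and its output is final and correct from trial $N=\deg f$ on.

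Put $m=|f|^{(d+1)}(1)$. Since $|M_f(y)|\le|f|(|y|)$, we have $|M_f^{(d+1)}(0)|\le m$. Since $N\le M_f^{(d)}(0)$, it follows that $f(x)<2^{m+1}$ for all $x\le N$.

Suppose $N\ge12$. The number $\Delta^Nf(0)$ is a nonzero multiple of $N!$, and its absolute value is at most $2^N\max_{x\le N}f(x)$. Hence
$$4^N\le N!\le2^{N+m+1},$$
so $N\le m+1$. In all cases $N\le m+11$, which is a deadline of depth $d$. □ (of claim)

*Claim 2:* If $\beta<\kappa(g)\cdot d$, then $\mathcal P_d\notin\mathrm{BffEx}_\beta[g]$.

*Proof (of claim).* Suppose otherwise. We use the notation and the schedule of Claim 3 in Theorem 9, and change only the functions. Let $f_0$ be the constant $2^{n_1}$, and put
$$f_{i+1}=f_i+2^{s_{i+1}}R_i,\qquad R_i(X)=\prod_{x\in Q_i}(X-x)^2 .$$
Then $f_{i+1}\ge f_i$ pointwise, $f_{i+1}\ne f_i$, and the two functions agree on $Q_i$. So the argument there applies, provided that each $f_i$ is $s_i$-bounded and lies in $\mathcal P_d$.

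For the first condition we show by induction that $f_i(z)\le2^{2s_i|z|}$ for all $z\in\mathbb N$. This holds for $i=0$. Since $\max(z,x)\le2^{2|z||x|}$, inequality (1) gives $R_i(z)\le2^{4T(s_i)|z|}$. By (2), both summands of $f_{i+1}(z)$ are at most $2^{(2s_{i+1}-1)|z|}$. This completes the induction.

For the second condition we show that $M_{f_i}^{(j)}(0)\ge2^{n_j}$ from the start of round $j$ on. This holds for $j=1$, and it persists because the functions increase. Let $i$ be the last step of round $j<d$. The set $Q_i$ has fewer than $2^{n_j}$ elements, so $R_i(z)\ge1$ for some $z\le2^{n_j}$. Then $f_{i+1}(z)\ge2^{n_{j+1}}$, which gives the assertion for $j+1$.

Consequently, at each step $i$ of round $j$,
$$\deg f_{i+1}\le2T(s_i)<2^{n_j}\le M_{f_{i+1}}^{(j)}(0)\le M_{f_{i+1}}^{(d)}(0).$$
Hence $f_{i+1}\in\mathcal P_d$. □ (of claim) □ (of theorem)

For finitely many mind changes, this theorem can be stated without second-order notions. Let $\|f\|$ be the bit length of the dense list of coefficients of $f$.

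**Corollary 14.** Suppose $d,k\in\mathbb N$ and $g$ is a slowdown. The following are equivalent.

(a) For some $c$, a deterministic oracle machine prints at most $k+1$ programs on each $f\in\mathcal P_d$, and the last of them is correct and appears within $g_c(\|f\|)$ steps.

(b) $k\ge\kappa(g)\cdot d$.

*Proof.* Each $f\in\mathcal P_d$ is $O(\|f\|)$-bounded. So (b) implies (a) by Theorem 13 and Lemma 7, on running the trials in order.

Conversely, in Claim 1 above, the degree of $f$ and the lengths of its values at $0,\dots,\deg f$ are $O(m)$. By interpolation, $\|f\|$ is bounded by a polynomial in $m$, and hence by a deadline. Given a machine as in (a), simulate $\pi_c(t)$ of its moves at trial $t$ and count its outputs. This shows $\mathcal P_d\in\mathrm{BffEx}_k[g]$, so (b) holds. □

In particular, $\mathcal P_1$ can be interpolated deterministically with one retraction in half-exponential time, and the time bound of every such algorithm, up to polynomials, has a second iterate of at least $2^n$.

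## 6 Probabilistic Learners and Teams

Random evaluation points can tell an interpolation algorithm when to stop [KL03]. Similarly, Reischuk and Zeugmann [RZ00] turn a particular learner in the limit into a feasible stochastic one-shot learner. We now determine how much a learner's own randomness can achieve in general.

**Definition 15.** Fix $k\in\mathbb N$, a slowdown $g$ and a deadline. A learner *succeeds* on $f$ if it makes at most $k$ mind changes on $f$ and satisfies Definition 4(a).

A *probabilistic learner* has a second oracle, shared by all trials, whose values are independent and uniform in a finite set of the learner's choice. We write $\mathcal S\in\mathrm{Pr}_p\mathrm{BffEx}_k[g]$ iff, for some deadline, some probabilistic learner succeeds on each $f\in\mathcal S$ with probability at least $p$.

We write $\mathcal S\in[a,b]\mathrm{BffEx}_k[g]$ iff, for some deadline, there are $b$ deterministic learners of which at least $a$ succeed on each $f\in\mathcal S$.

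**Theorem 16 (Success Ratios).** Suppose $d,k\in\mathbb N$, $g$ is a slowdown, and $\alpha$ is an ordinal or $*$. Put $\gamma=\min(\alpha,\kappa(g)\cdot d)$. Let $\rho=(k+1)/(\gamma+1)$ if $\gamma$ is finite, and $\rho=0$ otherwise. For $0<p\le1$ and $1\le a\le b$,
$$\mathrm{BffEx}^d_\alpha\subseteq\mathrm{Pr}_p\mathrm{BffEx}_k[g]\iff p\le\rho,$$
$$\mathrm{BffEx}^d_\alpha\subseteq[a,b]\mathrm{BffEx}_k[g]\iff a/b\le\rho .$$

*Proof.* Following a random member of an $[a,b]$ team succeeds with probability at least $a/b$. It therefore suffices to prove the upper bound for teams and the lower bound for probabilistic learners.

*Upper bound.* We distribute conjectures among team members, as in [Smi82]. Let $\gamma$ be finite and $\mathcal S\in\mathrm{BffEx}^d_\alpha$. By Theorem 9, some $H$ witnesses $\mathcal S\in\mathrm{BffEx}_\gamma[g]$. We may assume $k<\gamma$.

Number the successive conjectures of $H$ from 1 on. On $\mathcal S$ there are at most $\gamma+1$ of them. For a set $I$ of $k+1$ numbers, let $H_I$ output the latest conjecture of $H$ whose number is in $I$, or ? if there is none. Then $H_I$ succeeds whenever the number of the final conjecture is in $I$.

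Write $1,\dots,\gamma+1$ cyclically to form a list of length $b(k+1)$, and cut it into $b$ blocks of length $k+1$. Use one learner $H_I$ for each block. If $a/b\le\rho$, then each number lies in at least $\lfloor b\rho\rfloor\ge a$ blocks.

*Lower bound.* Suppose $H$ witnesses $\mathcal W^d_\alpha\in\mathrm{Pr}_p\mathrm{BffEx}_k[g]$. Freeze its output whenever it attempts a $(k+1)$-st mind change. This does not affect successful runs, and now every run contains at most $k+1$ distinct programs. We show that $p\le(k+1)/(l+1)$ for each finite $l$ with $1\le l\le\gamma$. This suffices.

Fix $0<\eta\le1/2$ and apply Lemma 7 with $K\ge2/\eta$. Carry out the first $l$ steps of the construction in Claim 3 of Theorem 9, with three changes.

1. Each round has $\min(\kappa(g),l)$ steps. Since $l\le\kappa(g)\cdot d$, at most $d$ rounds are needed.
2. The label at step $i$ is $l-1-i$. We take $n_1$ larger than the lengths of all these notations.
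3. At step $i$ of round $j$, we choose an unused $x$ that is queried with probability at most $\eta$ in trials $0,\dots,D(s_i)$ on $f_i$.

The last choice is possible by averaging. Each run makes at most $T(s_i)$ queries, and the number of unused candidates is at least $2^{n_j-1}-s_i>T(s_i)/\eta$. As before, $f_0,\dots,f_l$ are distinct members of $\mathcal W^d_\alpha$.

Use the same random oracle for all of them. Outside an event of probability at most $l\eta$, the runs on $f_i$ and $f_{i+1}$ agree through trial $D(s_i)$, for every $i<l$. In that case, since $D$ is nondecreasing, the runs on $f_i$ and $f_l$ agree through trial $D(s_i)$. So each $f_i$ on which $H$ succeeds has a program in the run on $f_l$, and there are at most $k+1$ such $i$.

Taking expectations gives
$$(l+1)\,p\le k+1+(l+1)\,l\eta .$$
Now let $\eta$ tend to 0. □

For example, a single conjecture and half-exponential time achieve success probability exactly $1/(d+1)$ for $\mathrm{BffEx}^d_*$ as a whole. With no slowdown and $d\ge1$, no fixed finite number of mind changes achieves any positive probability.

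## 7 Counting Down Trials

We recall [CKP07, Definition 11]. A set $\mathcal S$ is in $\mathrm{Itr}_\beta\mathrm{BffFin}$ iff there are BFFs $H,F$ such that, for each $f\in\mathcal S$, there is a $k$ for which:

- $F(f,0^0)>\dots>F(f,0^k)=0$,
- $F(f,0^t)<\beta$ for all $t<k$, and
- $H(f,0^k)$ is a program for $f$.

**Theorem 17.** Suppose $d\in\mathbb N$, $\alpha$ is an ordinal or $*$, and $\beta$ is an ordinal. Then $\mathrm{BffEx}^d_\alpha\subseteq\mathrm{Itr}_\beta\mathrm{BffFin}$ iff $\beta\ge\omega\cdot d$.

*Proof.* For $\beta\ge\omega\cdot d$, use $H'$ and $F'$ from Claim 1 of Theorem 9, with $k=e_{d-1}$.

Let $\beta<\omega\cdot d$. Let $\mathcal V^d$ consist of the members of $\mathcal W^d_*$ with exactly $d$ marks. The table learner can wait until it has found all $d$ marks, so $\mathcal V^d\in\mathrm{BffEx}^d_0$.

Suppose $H,F$ witness $\mathcal V^d\in\mathrm{Itr}_\beta\mathrm{BffFin}$. As in [CKP07, Lemma 12], make $F$ output 0 as soon as its values fail to form a strictly decreasing sequence below $\beta$. Then, on every function, $F$ starts at or below $\beta$, decreases until it reaches 0, and stays there.

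Put $k_0=T_0=0$ and $\mu_0=\beta$. For $j=1,\dots,d$, proceed as follows.

1. Let $k_j=k_{j-1}+b+1$, where $b$ is the finite part of $\mu_{j-1}$.
2. On functions with all values of length at most $n$, trials $0,\dots,k_j$ of $H$ and $F$ take time polynomial in $n$. Choose $n_j>T_{j-1}$ so large that, for $n=n_j$, this time is bounded by some $T_j$ with $n_j\le T_j<2^{n_j-1}$.
3. If $j=1$, let $h_1(\varepsilon)=1^{n_1}$, with no marks. If $j>1$, obtain $h_j$ from $h_{j-1}$ by adding a mark $(n_j,x,1^{n_j-1}0)$. Here $x$ has length $n_{j-1}$ and is not queried in trials $0,\dots,k_{j-1}$ on $h_{j-1}$.
4. Put $\mu_j=F(h_j,0^{k_j})$.

For $j>1$, the new mark does not affect trials $0,\dots,k_{j-1}$. So $F(h_j,0^{k_{j-1}})\le\mu_{j-1}$ for all $j$. By the choice of $k_j$, the ordinal $\mu_j$ is either 0 or below the limit part of $\mu_{j-1}$. Since $\mu_0<\omega\cdot d$, we get $\mu_d=0$.

Add a last mark to $h_d$ as in item 3, once with $n_{d+1}=T_d+1$ and once with $n_{d+1}=T_d+2$. Each resulting function $f$ has $d$ marks and satisfies $|f|^{(d+1)}(1)\ge n_{d+1}$. So these are two distinct members of $\mathcal V^d$. Trials $0,\dots,k_d$ run identically on them, and the counter has reached 0 by then. They therefore receive the same program, a contradiction. □

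**Corollary 18.**

(a) For $\alpha$ and $\beta$ as above, $\mathrm{BffEx}^d_\alpha\subseteq\mathrm{BffEx}^{d'}_\beta$ iff $d\le d'$ and $\beta\ge\min(\alpha,\omega\cdot d)$.

(b) For each $n$, some class outside $\mathrm{Itr}_{\omega\cdot n}\mathrm{BffFin}$ has a one-shot learner with runtime at most $2^{\mathbf q(|f|)}$, for a deadline $\mathbf q$.

*Proof.* (a) By Theorem 17, the inclusion implies $\mathrm{BffEx}^d_\alpha\subseteq\mathrm{Itr}_{\omega\cdot d'}\mathrm{BffFin}$, and hence $d\le d'$. The rest is Theorem 9.

(b) Take $\mathcal V^d$ with $d=n+1$. Compute $m_d$ by exhaustive search and return the output of the table learner at trial $m_d$. □

By [CKP07, Theorem 20], for $n\ge1$, every class in $\mathrm{Itr}_{\omega\cdot n}\mathrm{BffFin}$ has a one-shot learner whose runtime bound nests at most $n$ exponentials. Part (b) shows that the converse fails for every $n\ge1$.

Under Definition 4, exponential time always suffices to suppress the earlier conjectures. This changes if the deadline may depend on $\mathrm{size}(f)$, the length of a shortest program for $f$.

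**Proposition 19.** For each ordinal $\alpha$, there is a class that some learner identifies by trial $\mathrm{size}(f)$ with mind change bound $\alpha$, but that no computable functionals $H,F$ identify in the limit with a bound $\beta<\alpha$, however much time they use.

*Proof.* Take the marked functions with $t_r\le\mathrm{size}(f)$ whose labels strictly decrease below $\alpha$. The table learner gives the positive part.

Suppose $H,F$ identify this class with bound $\beta<\alpha$. Start with a function without marks. Given a member of the class, run $H$ and $F$ until $H$ outputs a correct program, and let $u$ be the counter value. Add a mark $(t,x,1^m0u)$, where $t$ and the length of $x$ exceed the lengths of all arguments queried or used so far. Only finitely many functions have size below $t$, so some choice of $m$ keeps the function in the class. The counter must now fall below $u$. Repeating this gives an infinite decreasing sequence of ordinals. □

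## 8 Conclusions and Future Work

Deterministic learning in the limit can be feasible in total time and still need its mind changes. Under second-order polynomial deadlines, the ordinal bounds that can be needed are exactly those below $\omega^2$. The cost of giving them up is governed by the single product $\kappa(g)\cdot d$.

These hierarchies depend on the length function being hard to evaluate. If $|f|$ can be evaluated feasibly on a class, as for length-monotone functions, then the deadline can be computed and one conjecture suffices. Theorem 13 shows that ordinary polynomials already fall outside this case.

Some questions remain. Theorem 16 compares probabilistic learners with deterministic ones. We have not determined all inclusions between two probabilistic criteria, nor the probabilistic complexity of $\mathcal P_d$. It would also be good to know whether other output-sensitive learning problems, such as sparse interpolation or the inference of linear recurrences, obey the law of Theorem 13.
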